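# On the Equal Treatment of Voters in Multi-winner Election Using Single-Candidate Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equally a deterministic strategyproof mechanism with finite metric distortion can treat its voters. Each of $n$ voters names one of $m$ candidates, and the mechanism, which sees no locations, elects $w$ winners, where $2\le w<\nu:=\min\{n,m\}$. Such a mechanism cannot in general be anonymous, and the known alternative is a sequential dictatorship. We measure the ground between them by the *privilege* of a mechanism. Deal a worst-case collection of ballots to the voters at random, and divide the largest probability that a voter's candidate wins by the average such probability. First, we show that the privilege is always at least $\nu/(2w(w+1))$. Second, we give an explicit mechanism whose privilege is optimal up to a factor $w^{o(1)}$ as $w\to\infty$. If $\nu\le w^{2-\delta}$ for a fixed $\delta>0$, it gives all voters the same probability up to a factor $1+o(1)$. Lastly, for $m\ge w+2$, we show that exact anonymity is attainable if and only if $n=w+1$ and a Steiner system $S(m-w-1,m-w,m)$ exists.

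## 1 Introduction

In metric social choice, voters and candidates are points of a metric space, and a voter's cost for a committee is her distance to its nearest member. A mechanism is judged by its distortion, the worst-case ratio between its social cost and the optimum [3, 14]. We would also like it to be strategyproof, to treat voters alike and, in many elections, to avoid lotteries.

Auricchio, Ren, Wang and Zhang [4] showed that these aims conflict when ballots name a single candidate. A deterministic strategyproof mechanism with finite distortion cannot be anonymous. They therefore turn to Sequential Dictator, which reads the ballots in a fixed order and elects the first $w$ distinct names. Its distortion is at most $1+2(n-w)\sigma$, where $\sigma$ is the ratio of the largest to the smallest distance between candidates.

Giving up anonymity is a much smaller concession than appointing a dictator. This raises the question we answer:

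> *How unequal must a deterministic strategyproof committee election be?*

With one seat and at least three candidates, the Gibbard–Satterthwaite theorem forces a dictator [11, 16]. One might expect the same with more seats. Strategyproofness requires that a voter who can affect the outcome gets her candidate elected, and it seems that someone must be consulted first.

However, nobody has to be first. Split the candidates into two parties, $0$ and $1$, and record the parties chosen by three fixed voters. Exactly one of the patterns
$$01{*},\qquad {*}01,\qquad 1{*}0,\qquad 000,\qquad 111$$
matches. For $w\ge3$, elect the candidates of the unstarred voters. Then fill the committee sequentially, reading the starred voter last. This mechanism is strategyproof, although each of the three voters is sometimes passed over. We determine how far this phenomenon extends.

### 1.1 Our Contribution and Technique Overview

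Call a mechanism *admissible* if it is deterministic, is strategyproof and has finite distortion. Anonymous mechanisms have privilege $1$, while Sequential Dictator has privilege at least $\nu/(2w)$. Our main result is that the least privilege of an admissible mechanism is
$$\max\{1,\ \nu/w^2\}\cdot w^{o(1)}$$
as $w\to\infty$, uniformly in $n,m>w$. It tends to $1$ when $\nu\le w^{2-\delta}$ for a fixed $\delta>0$. In particular, when $m\ge n$, about $\sqrt n$ seats are necessary and sufficient for asymptotically equal treatment. Our mechanism has the same distortion guarantee as Sequential Dictator.

For the lower bound, a polynomial identity shows that some $w$ voters can force a whole committee whenever $m\ge2w+1$. Every other outcome must satisfy one of these voters.

For the upper bound, we extract a nearly uniform starting point for Sequential Dictator from the ballots. All voters whose ballots certify the starting point must have their candidates elected. Hence each voter should rarely be in the certificate, and the certificate must fit in the committee *on every profile*. The second requirement is the main difficulty. We meet it with a recursive construction in which the extra cost of exceptional profiles is paid once, and not once per level.

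We also find all parameters for which exact anonymity is possible. The impossibility in [4] is proved at $n=m=w+2$. We extend it to all $n,m\ge w+2$, and show that the case $n=w+1$ is governed by Steiner systems.

### 1.2 Related Work

Feldman et al. [9] studied strategyproof single-candidate ballots in metric spaces for one winner. Chen et al. [8] treated the case $w=m-1$, and Caragiannis et al. [7] studied committees elected from rankings. Our model comes from [4], and Lemma 1 below is a deterministic counterpart of their independence of irrelevant candidates. Dictatorship results hold for richer preferences over committees [13]. Fotakis and Tzamos [10] proved related restrictions for deterministic facility location.

*Equal treatment.* Measuring a voter's position by her probability of getting her way goes back to Rae [15]. Bartholdi et al. [5] weaken anonymity to transitive symmetry for two alternatives, and show that winning coalitions then need at least $\sqrt n$ members. The last step of our lower bound is an intersection argument of the same kind. Walsh [19] derandomizes mechanisms by letting agents play a game in place of the coin tosses. In our setting voters send nothing but their ballots.

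*Query complexity.* Our certificates form a subcube partition. The five patterns above are a standard example of a partition that does not come from a decision tree; see [12, 17] for work on such partitions. We borrow three ideas.

- Benjamini, Schramm and Wilson [6] evaluate a function of the cycles of a layered random graph by following paths from a random layer, so that each input is rarely read. Their algorithm uses external coins and may read every input. We can afford neither.
- Ambainis, Kokainis and Kothari [2] track a cheap and an expensive kind of unambiguous certificate through a recursion. Their cheat sheets, taken from [1], also use computed values as an address.
- We obtain unbiased bits by von Neumann's comparison of pairs [18].

We know of no earlier bounds on privilege in this model beyond the one that Sequential Dictator provides.

## 2 Preliminaries

Let $N=\{0,\dots,n-1\}$ be the voters and $M=\{1,\dots,m\}$ the candidates. Unless stated otherwise, $n,m>w\ge2$. Voters and candidates lie in an arbitrary metric space, with the candidates at distinct points. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest distances between two candidates, and let $\sigma=d_{\max}/d_{\min}$. A voter at $x$ has cost $\min_{y\in C}d(x,y)$ for a committee $C$. The social cost is the sum of the voters' costs.

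A deterministic mechanism $f$ maps each profile $\mathbf a\in M^n$ to a set of $w$ candidates. It is *strategyproof* if, in every metric space and whatever the others do, naming a nearest candidate minimizes a voter's cost. For given candidate locations, its *distortion* is the supremum of the ratio between its social cost under truthful voting and the optimal social cost. A positive cost against a zero optimum gives infinite distortion. We require finite distortion for all candidate locations.

Voter $i$ is *successful* at $\mathbf a$ if $a_i\in f(\mathbf a)$. We write $\operatorname{supp}(\mathbf a)$ for the set of candidates who receive a vote.

**Lemma 1.** *Let $w\ge1$. A deterministic mechanism $f$ is admissible if and only if:*

- **(A)** *an unsuccessful voter cannot change the outcome by changing her ballot;*
- **(B)** *$\operatorname{supp}(\mathbf a)\subseteq f(\mathbf a)$ whenever $|\operatorname{supp}(\mathbf a)|\le w$.*

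*In that case its distortion is at most $1+2(n-w)\sigma$, and*

- **(C)** *$f(\mathbf a)\subseteq\operatorname{supp}(\mathbf a)$ whenever $|\operatorname{supp}(\mathbf a)|\ge w$.*

The proof is in the appendix. By applying (A) repeatedly, we may change the ballots of all unsuccessful voters at once. By (B) and (C), at least $w$ voters are always successful.

The *tally* of a profile is its vector of vote counts $\tau=(n_1,\dots,n_m)$.

**Definition 1 (Privilege).** Let $\mathbf a$ be uniformly random among the profiles with tally $\tau$. Put $s_i(\tau)=\Pr[a_i\in f(\mathbf a)]$ and $\bar s(\tau)=\frac1n\sum_i s_i(\tau)$. The privilege of $f$ is
$$\operatorname{Priv}(f)=\max_\tau\max_{i\in N}\frac{s_i(\tau)}{\bar s(\tau)}.$$

Dealing the ballots at random removes the advantage of holding a popular opinion. What remains is the advantage attached to a voter's identity. A mechanism is *anonymous* if its outcome depends only on the tally, and it then has privilege $1$. By averaging over tallies, $\operatorname{Priv}(f)$ also bounds the same ratio when the ballots are drawn independently from any common distribution.

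A tally is *balanced* if every candidate has at most $\lceil n/m\rceil$ votes. For a balanced tally, every mechanism satisfies
$$\bar s(\tau)\le \frac{w\lceil n/m\rceil}{n}\le\frac{2w}{\nu}.\tag{1}$$
The first voter of Sequential Dictator is always successful, so that mechanism has privilege at least $\nu/(2w)$.

## 3 Equal Treatment Without Anonymity

We begin with the lower bound.

**Theorem 1.** *Every admissible mechanism has privilege at least $\dfrac{\nu}{2w(w+1)}$.*

The proof rests on the following lemma, which we prove in the appendix.

**Lemma 2.** *Let $f$ be admissible and let $M'$ be a set of $2w+1$ candidates. Some profile with all votes in $M'$ has exactly $w$ successful voters.*

*Proof of Theorem 1.* Privilege is at least $1$, so we may assume $\nu>2w(w+1)$. In particular $m\ge3w+1$.

The profile in Lemma 2 has an unsuccessful voter, so its committee lies in $M'$ by (B) and (C). By (A), the ballots of its $w$ successful voters *force* this committee, whatever the others do.

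At least $w+1$ distinct committees can be forced in this way. Indeed, having found at most $w$ of them, we delete one member of each and apply Lemma 2 to $2w+1$ of the remaining candidates.

Now deal a balanced tally at random. One of these $w+1$ committees, say $C$, is elected with probability at most $1/(w+1)$. Let $S$ be a set of $w$ voters who can force $C$. If nobody in $S$ is successful, we can give $S$ the forcing ballots without changing the outcome, so the outcome is $C$. Hence
$$\sum_{i\in S}s_i\ge1-\frac1{w+1},$$
and some voter has $s_i\ge1/(w+1)$. The theorem follows from (1). ∎

We turn to the upper bound. Put $\xi=\sqrt{\ln w\,\ln\ln w}$, so that $e^{O(\xi)}=w^{o(1)}$. All implied constants are absolute.

**Theorem 2.** *For all sufficiently large $w$ and all $n,m>w$, there is an admissible mechanism, computable in polynomial time, such that for every tally $\tau$ and every voter $i$,*
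$$\left|\frac{s_i(\tau)}{\bar s(\tau)}-1\right|\le 3e^{-\xi}+e^{O(\xi)}\left(\frac{\sqrt\nu}{w}+\frac{\nu}{w^2}\right).$$

**Corollary 1.** *As $w\to\infty$, the least privilege of an admissible mechanism is $\max\{1,\nu/w^2\}\cdot w^{o(1)}$, uniformly in $n,m>w$. It tends to $1$ if $\nu\le w^{2-\delta}$ for a fixed $\delta>0$, and to infinity if $\nu/w^2\to\infty$.*

To describe the mechanism, we need a set of ballots that certifies both a value and the set itself.

**Definition 2 (Probe).** A probe with values in $\Sigma$ assigns to every profile $\mathbf a$ a set of voters $W(\mathbf a)$ and a value $\operatorname{val}(\mathbf a)\in\Sigma\cup\{\bot\}$. Every profile that agrees with $\mathbf a$ on $W(\mathbf a)$ must receive the same set and the same value.

For the rest of this section $w$ is sufficiently large. Let $K=\min\{w,\sqrt n\}$, so that $\sqrt w\le K\le w$. Let $L$ be the power of two with $e^\xi\le L<2e^\xi$. A tally is *spread* if no candidate has more than $(1-1/L)n$ votes. We write $\tau_W$ for the tally of the ballots in $W$.

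**Proposition 1.** *There are an integer $Q$, a number $\varepsilon$ with $1/Q\le\varepsilon\le e^{O(\xi)}/K$, and a polynomial-time probe with values in $\mathbb Z_Q$ that has the following properties.*

1. *On every profile, $|W|\le K/2$.*
2. *If a spread tally is dealt at random, then $\Pr[i\in W]\le\varepsilon$ for every voter $i$. Moreover, $(\tau_W,\operatorname{val})$ is within total variation distance $\varepsilon$ of $(\tau_W,U)$, where $U$ is independent and uniform on $\mathbb Z_Q$.*
3. *If any other tally is dealt at random, then with probability at least $1-1/L$ some voter in $W$ names the most popular candidate.*

We first use the probe and then construct it.

**Mechanism 1 (Rotated Sequential Dictator).** Compute $W$ and $u=\operatorname{val}\in\{0,\dots,Q-1\}$, taking $u=0$ if the value is $\bot$. Elect every candidate named in $W$. Scan the voters outside $W$ in cyclic order, starting at position $\lfloor un/Q\rfloor$, and elect their candidates until there are $w$ winners. If the scan ends with seats left, fill them with the unelected candidates of smallest index.

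*Proof of Theorem 2.* The mechanism is well defined because $|W|\le w/2$, and it satisfies (B). An unsuccessful voter is outside $W$ and is not reached by the scan. Her ballot therefore affects neither the probe nor the scan, which proves (A).

Suppose first that the tally is not spread. By property 3, each voter names the most popular candidate and sees it elected with probability at least $1-2/L$. Hence $|s_i/\bar s-1|\le3/L\le3e^{-\xi}$.

Now let the tally be spread, and put $b=\lfloor K/2\rfloor$. Condition on $W$ and the ballots in $W$. By Definition 2, this determines $u$ and leaves the other ballots in uniformly random order.

Let $H(t)$ be the conditional success probability of the voter who has $t$ predecessors in the scan order. The function $H$ depends only on $\tau_W$, since $\tau$ is fixed.

We claim that $H$ is nonincreasing. Suppose the voter in position $t+1$ is successful, and exchange the ballots in positions $t$ and $t+1$. If the committee is full before position $t$, it does not change. Otherwise the scan reaches position $t$. In both cases the voter in position $t$ is now successful, which proves the claim. We extend $H$ by $1$ for $t<0$ and by $0$ for $t\ge n-|W|$.

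Put $t_i=(i-\lfloor un/Q\rfloor)\bmod n$. If $i\notin W$, she has between $t_i-b$ and $t_i$ predecessors in the scan order. Thus
$$\mathbb E\,H(t_i)\le s_i\le\mathbb E\,H(t_i-b)+\varepsilon .$$

We make two replacements in these expectations.

- Replacing $u$ by an independent uniform $U$ changes each by at most $\varepsilon$.
- Replacing $U/Q$ by a uniform real $x\in[0,1)$ changes each by at most $2/Q$. Indeed, $x\mapsto H((i-\lfloor xn\rfloor)\bmod n)$ has total variation at most $2$, and the same holds with $H(\cdot-b)$ in place of $H$.

After these replacements, $t_i$ is uniform on $N$ and independent of $H$. Writing $\mu=\mathbb E\,\frac1n\sum_{t=0}^{n-1}H(t)$, we get
$$\mu-3\varepsilon\le s_i\le\mu+4\varepsilon+b/n .$$
Since $\mu$ does not depend on $i$ and $b/n\le1/K$, it follows that
$$|s_i-\bar s|\le e^{O(\xi)}/K.\tag{2}$$

It remains to bound $\bar s$ from below. We already know that $\bar s\ge w/n$. Under the same conditioning, there are $n'\ge n/2$ ballots outside $W$. The first $k=\lceil w/2\rceil$ of them in the scan form a uniform sample, and all their candidates are elected.

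At least half of the $n'$ ballots name a candidate who holds at least $n'/(2m)$ of them. Each such candidate is sampled with probability at least $1-e^{-k/(2m)}\ge w/(8m)$. Hence $\bar s\ge w/(32m)$, and so $\bar s\ge w/(32\nu)$. Dividing (2) by this bound and using $1/K\le1/w+1/\sqrt\nu$ completes the proof. ∎

**Construction of the probe.** Let $\lambda=\lceil5\ln^2L\rceil$ and $B=\lambda L$. Let $h$ be the largest integer with $4L^3B^h\le K$, and put $Q=L^h$. Then $1\le h\le\ln w/\ln L\le\ln L$. Since $\ln\lambda=O(\ln\ln w)$ and $h$ is maximal,
$$\lambda^h=e^{O(\xi)},\qquad Q>\frac{K}{4L^4\lambda^{h+1}}=Ke^{-O(\xi)}.\tag{3}$$

Take a complete tree of height $h$ in which each internal node has $L^2$ children. Give each leaf its own *block* of $2L^2$ voters, arranged in $L^2$ ordered pairs. This uses $2L^{2h+2}\le K^2\le n$ voters.

A node of height $j$ carries a probe with values in the group
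$$\Sigma_j=\mathbb Z_L^{2(h-j)}\times\mathbb Z_Q .$$
Note that $\Sigma_{j-1}=\mathbb Z_L\times\mathbb Z_L\times\Sigma_j$. The probe of Proposition 1 is the one at the root.

*Leaves.* The set $W$ is the whole block. Each pair with two different ballots gives one bit, which records whether the first ballot has the smaller index. The first $3h\log_2L$ such bits encode an element of $\Sigma_0$, which is the value. If there are too few bits, the value is $\bot$.

*Internal nodes.* Index the children by *cells* $(t,x)\in\mathbb Z_L^2$, and call $t$ the column. A cell whose value is not $\bot$ holds a triple consisting of a *pointer* $\pi\in\mathbb Z_L$, a *label* in $\mathbb Z_L$ and a *payload* in $\Sigma_j$. Draw an edge from this cell to $(t+1,\pi)$.

For each $s\in\mathbb Z_L$, the *search from $s$* inspects all cells of column $s$, then the cells they point to, and so on through column $s-1$. It uses a fixed order within each column. It aborts as soon as it inspects a cell with value $\bot$. It also aborts if it would have to inspect more than $B$ cells.

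A completed search has inspected a set that is closed under pointers. Every directed cycle meets column $s$. Hence all completed searches find the same nonempty set $Z$ of cells lying on cycles. The search from $s$ *accepts* if it completes and the labels on $Z$ sum to $s$. At most one search accepts.

- If a search accepts, the node's value is the sum of the payloads on $Z$. Its set $W$ is the union of the sets of the children inspected by that search.
- Otherwise the value is $\bot$, and $W$ is the union of the sets of the children inspected by any of the $L$ searches.

Running all searches at all nodes takes polynomial time.

**Lemma 3.** *Every node carries a probe. Let $\alpha_j=2L^2B^j$. At height $j$, we have $|W|\le\alpha_j$ if the value is not $\bot$, and $|W|\le L\alpha_j$ in all cases.*

*Proof.* Both claims hold at the leaves, and we proceed by induction.

Suppose that ballots outside the set $W$ of an internal node are changed. Each child used to define $W$ keeps its set and its value. If a search accepted, it runs as before and is again the unique accepting search. If none accepted, all $L$ searches run as before. So the node carries a probe.

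An accepting search inspects at most $B$ children, none with value $\bot$. This gives $|W|\le B\alpha_{j-1}=\alpha_j$.

In the other case, each search inspects at most one child with value $\bot$. Together the searches inspect at most $L$ such children and at most $L^2$ others. As $B\ge2L$,
$$|W|\le L\cdot L\alpha_{j-1}+L^2\alpha_{j-1}\le LB\alpha_{j-1}=L\alpha_j .\qquad∎$$

The next lemma says that the limit $B$ is rarely reached, because paths merge quickly. It is a tail version of the estimate in [6, Lemma 4], for a simpler graph. Its proof is in the appendix.

**Lemma 4.** *Give all cells independent uniform pointers, and let $R_s$ be the set of cells reachable from column $s$, including that column. Then $\Pr[|R_s|>B]\le L^{-3h}$.*

*Proof of Proposition 1.* Property 1 follows from Lemma 3, since $L\alpha_h=2L^3B^h\le K/2$.

For property 3, note that $W$ always contains a whole block. There are at most $w^2$ blocks. If the tally is not spread, the probability that some block has no ballot for the most popular candidate is at most $w^2L^{-2L^2}\le1/L$.

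For property 2, fix a spread tally. We compare the probe with an ideal process that never aborts.

*Step 1: the leaves.* Reveal the ballots of a block one at a time. When the second ballot of a pair is drawn, at least $n/L-2L^2\ge n/(2L)$ of the remaining ballots differ from the first. So the number of unequal pairs dominates a binomial variable with parameters $L^2$ and $1/(2L)$.

By the Chernoff bound, this number is below $L/4$ with probability at most $e^{-L/16}$. A leaf needs at most $3\log_2w\le L/4$ bits. Hence some leaf has value $\bot$ with probability at most $w^2e^{-L/16}\le1/Q$.

Let $\mathcal U$ record the unordered contents of all pairs. It determines which leaves have value $\bot$. Given $\mathcal U$, the bits of the unequal pairs are independent and fair. Define the *ideal value* of a leaf to be its actual value, or a fresh uniform element of $\Sigma_0$ if the actual value is $\bot$. The ideal leaf values are independent and uniform, and they are independent of $\mathcal U$.

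*Step 2: the ideal process.* At an internal node, form the graph from the ideal values of the children. Let $Z$ be its set of cells on cycles, and let $\theta$ be the sum of their labels. The node *selects* the children in $R_\theta$. Its ideal value is the sum of the payloads on $Z$.

The set $Z$ is nonempty and depends only on pointers. So, by induction on the height, the ideal values at each height are independent and uniform, given $\mathcal U$ and all pointers and labels at lower heights. Consequently all pointers, all labels and the ideal root value $U^*$ are uniform, mutually independent and independent of $\mathcal U$.

Let $W^*$ be the union of the blocks reached from the root through selected children. The tally $\tau_{W^*}$ is determined by $\mathcal U$, the pointers and the labels. It is therefore independent of $U^*$.

*Step 3: comparison.* Call the outcome *good* if no leaf has value $\bot$ and $|R_\theta|\le B$ at every internal node. In a good outcome, induction shows that the actual search from $\theta$ accepts at every internal node and returns the ideal value. Thus $W=W^*$ and $\operatorname{val}=U^*$.

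Given the pointers of a node's children, $\theta$ is uniform, so Lemma 4 applies to $R_\theta$. There are at most $L^{2h}$ internal nodes. The outcome therefore fails to be good with probability at most
$$1/Q+L^{2h}L^{-3h}=2/Q .$$
Both $(\tau_W,\operatorname{val})$ and $(\tau_W,U)$ are within distance $2/Q$ of $(\tau_{W^*},U^*)$. So they are within $4/Q$ of each other.

*Step 4: a single voter.* At an internal node, every cell $v$ satisfies
$$\Pr[v\in R_\theta,\ |R_\theta|\le B]=\frac1L\sum_s\Pr[v\in R_s,\ |R_s|\le B].$$
The law of the graph is invariant under translations of $\mathbb Z_L^2$, so this quantity does not depend on $v$. Its sum over $v$ is at most $B$. Hence it is at most $B/L^2=\lambda/L$.

These events are independent at different nodes. Multiplying along the path from the root to the block of voter $i$ gives
$$\Pr[i\in W]\le(\lambda/L)^h+2/Q=(\lambda^h+2)/Q .$$
Voters outside all blocks are never in $W$. By (3), we may take $\varepsilon=(\lambda^h+4)/Q$. ∎

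## 4 Equal Treatment With Anonymity

We now ask when the identities of the voters can be ignored altogether. If $m=w+1$, this is always possible. Eliminating a candidate with the fewest votes, with ties broken in a fixed order, satisfies (A) and (B).

For the remaining cases, recall that a Steiner system $S(\ell-1,\ell,m)$ is a family of $\ell$-subsets of an $m$-set such that every $(\ell-1)$-subset lies in exactly one member.

**Theorem 3.** *Let $n>w\ge2$ and $m\ge w+2$. An anonymous admissible mechanism exists if and only if $n=w+1$ and there is a Steiner system $S(m-w-1,m-w,m)$.*

For example, the Fano plane lets five voters elect four of seven candidates anonymously. Six or more voters cannot do so.

*Proof.* **Case 1, $n=w+1$.** This argument also applies when $w=1$. Let $f$ be anonymous and admissible. Identify a profile of distinct ballots with a $(w+1)$-set $A$, and let $\mathcal C$ be the family of outcomes of such profiles.

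By (C), $f(A)\subset A$. By (A), if $C\in\mathcal C$ then $f(C\cup\{y\})=C$ for every $y\notin C$. So each $(w+1)$-set contains exactly one member of $\mathcal C$. The complements of the members of $\mathcal C$ form the required Steiner system.

Conversely, take such a family $\mathcal C$. If the ballots are distinct, elect the member of $\mathcal C$ contained in their support. Otherwise elect the support, completed by the candidates of smallest index. This mechanism is anonymous and satisfies (B). If a voter is unsuccessful, the other $w$ voters name a member of $\mathcal C$, which wins whatever she does. So (A) holds as well.

**Case 2, $n\ge w+2$.** No anonymous admissible mechanism exists. We prove this in the appendix by fixing the votes for one candidate and reducing to two parity obstructions. ∎

## 5 Conclusion and Future Work

With single-candidate ballots, determinism, strategyproofness and finite distortion do not force a dictator on a large committee. They are compatible with asymptotically equal treatment when $\min\{n,m\}\le w^{2-\delta}$, and they force unbounded privilege when $\min\{n,m\}/w^2\to\infty$.

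Two questions remain open. First, our bounds differ by a factor $\exp(O(\sqrt{\log w\log\log w}))$, and the construction is useful only for very large $w$. Is constant privilege possible with $O(\sqrt n)$ seats? Second, privilege measures equality before the ballots are dealt. How large can $n$ be if the mechanism must be exactly invariant under a transitive group of permutations of the voters, as in [5]?

## APPENDIX

### A Missing proofs in Section 2

*Proof of Lemma 1.* Let $f$ be admissible, and suppose $a_i\notin C=f(\mathbf a)$. Place the candidates at pairwise distance $2$. Place voter $i$ at distance $1$ from $a_i$, at distance $2$ from the members of $C$, and at distance $3/2$ from the other candidates. This is a metric, her ballot is truthful, and she strictly prefers every other committee to $C$. Strategyproofness gives (A).

If $|\operatorname{supp}(\mathbf a)|\le w$, place every voter at the candidate she names. The optimal cost is zero, so finite distortion gives (B).

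Now assume (A) and (B). A truthful voter either gets a nearest candidate or cannot change the outcome. So $f$ is strategyproof.

Property (C) follows from (B) when the support has size $w$. Suppose the support is larger and some winner has no votes. Move all unsuccessful voters to one losing candidate. The outcome is unchanged, but the support now has size at most $w$ and contains a loser. This contradicts (B).

Finally, we bound the distortion as in [4]. If the support has size at most $w$, the outcome is optimal. Otherwise at most $n-w$ voters are unsuccessful. Each of them pays at most $d_{\max}$ more than in the optimum, and the successful voters pay no more. The optimal committee omits the candidate named by some voter, whose cost is then at least $d_{\min}/2$. So the distortion is at most $1+2(n-w)\sigma$. ∎

### B Missing proofs in Section 3

*Proof of Lemma 2.* Suppose that every profile over $M'=\{1,\dots,2w+1\}$ has at least $w+1$ successful voters.

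For such a profile $\mathbf a$, let $c(\mathbf a)$ be its restriction to the successful voters. For a partial profile $c$ arising in this way, let $|c|$ be its number of voters and $D(c)$ the set of candidates it names. Let $x^c$ be the product of $x_{c_i}$ over its voters.

If $|c|<n$, then $D(c)$ is the elected committee. By (A), the profiles with $c(\mathbf a)=c$ are then exactly the extensions of $c$ by votes outside $D(c)$. Grouping the terms of $(\sum_jx_j)^n$ according to $c(\mathbf a)$ shows that
$$F(x):=\sum_c x^c\Bigl(1-\sum_{j\in D(c)}x_j\Bigr)^{n-|c|}$$
equals $1$ on the hyperplane $\sum_jx_j=1$ in $\mathbb R^{2w+1}$.

Every monomial of $F$ involves at most $w$ variables and has degree between $w+1$ and $n$. Averaging over permutations of the variables preserves all these facts, so we may assume that $F$ is symmetric.

Let $p_r=\sum_jx_j^r$. By inclusion–exclusion, the sum of $x_{j_1}^{e_1}\cdots x_{j_\ell}^{e_\ell}$ over distinct indices is a combination of products of at most $\ell$ power sums, each product having degree $e_1+\dots+e_\ell$ in $x$. Hence $F=G(p_1,\dots,p_n)$, where every monomial of $G$ has at most $w$ factors and has degree at least $w+1$ in $x$. Every such monomial contains some $p_r$ with $r\ge2$. Thus $G(1,0,\dots,0)=0$.

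Put $P(z_2,\dots,z_n)=G(1,z_2,\dots,z_n)-1$. Then $P(0)=-1$, while $P$ vanishes at $z(x)=(p_2(x),\dots,p_n(x))$ for every $x$ on the hyperplane. So its degree $k$ satisfies $1\le k\le w$.

Choose arbitrary reals $u_j,u_j'$ for $j=1,\dots,k$. For $J\subseteq\{1,\dots,k\}$, define a point $x^J$ on the hyperplane as follows. Its coordinates $2j-1$ and $2j$ are $(u_j,u_j')$ if $j\in J$, and $(u_j+u'_j,0)$ otherwise. Coordinate $2k+1$ is $1-\sum_j(u_j+u'_j)$, and all other coordinates are zero. Then
$$z(x^J)=z(x^\emptyset)+\sum_{j\in J}v(u_j,u'_j),\qquad v(u,u')=\bigl(u^r+u'^r-(u+u')^r\bigr)_{r=2}^n .$$
Since $P$ has degree $k$, taking the alternating sum over $J$ gives
$$0=\sum_J(-1)^{k-|J|}P(z(x^J))=D^kP\bigl[v(u_1,u_1'),\dots,v(u_k,u_k')\bigr],$$
where the $k$th derivative $D^kP$ is a constant, nonzero multilinear form.

The coordinates of $v$ are nonzero homogeneous polynomials of distinct degrees, so the vectors $v(u,u')$ span $\mathbb R^{n-1}$. Hence $D^kP=0$, a contradiction. ∎

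*Proof of Lemma 4.* We may take $s=0$. For $1\le t<L$, let $N_t$ be the number of cells of $R_0$ in column $t$. If $N_t\ge r$, then the paths from some $r$ cells of column $0$ stay distinct for $t$ steps.

In one step, $r$ distinct paths stay distinct with probability at most $e^{-r(r-1)/(2L)}$. Different steps use different columns of pointers. Therefore
$$\Pr[N_t\ge r]\le L^r e^{-tr(r-1)/(2L)} .$$
For $r=\lceil4L\ln L/t\rceil+3h+1$, this is at most $L^{-r}\le L^{-3h-1}$. By a union bound over $t$, with probability at least $1-L^{-3h}$ we have
$$|R_0|\le L+\sum_{t=1}^{L-1}\Bigl(\frac{4L\ln L}{t}+3h+1\Bigr)\le L\bigl(3h+2+4\ln L\,(1+\ln L)\bigr).$$
Since $h\le\ln L$ and $L$ is large, this is at most $B$. ∎

### C Missing proofs in Section 4

*Proof of Theorem 3, Case 2.* Suppose that $f$ is anonymous and admissible, with $n\ge w+2$.

We may assume $m=w+2$. Indeed, restrict the ballots to $w+2$ candidates. When the support has size less than $w$, complete it among these candidates by a fixed rule. By (C), all other outcomes already lie among them, and (A) and (B) are preserved.

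Consider a tally with outcome $C$ and at least one unsuccessful voter. Setting its entries outside $C$ to zero gives a vector $c$, which we call a *certificate* for $C$. Its support is $C$, and by (A) every tally $\tau\ge c$ has outcome $C$. Write $|c|$ for the sum of its entries and $\vee$ for the entrywise maximum. Certificates for different committees must satisfy
$$|c\vee c'|>n.\tag{4}$$

**Subcase 2.1, $n=w+2$.** This is the case treated in [4]. We include a short proof, valid for all $w\ge1$.

Let $\{p,q\}$ be the pair omitted when every candidate has one vote. For $y\ne k$, let $\tau^{y,k}$ give two votes to $y$, none to $k$, and one to every other candidate. Its outcome omits $k$ and one further candidate $j$.

If $j=y$, the resulting certificate lies below the all-ones tally, so $\{y,k\}=\{p,q\}$. If $j\ne y$, moving the voter of $j$ to $k$ shows that $\tau^{y,j}$ also omits $\{j,k\}$.

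For $y\notin\{p,q\}$, the map $k\mapsto j$ therefore pairs up the elements of $M\setminus\{y\}$. For $y=p$, it pairs up the elements of $M\setminus\{p,q\}$, because $\tau^{p,q}$ omits $\{p,q\}$. So both $m-1$ and $m-2$ are even, a contradiction.

**Subcase 2.2, $n\ge w+3$.** We use the following reduction. Suppose a candidate $y$ wins whenever it has exactly $k\ge1$ votes. Fix $k$ ballots for $y$, let the other voters choose from $M\setminus\{y\}$, and delete $y$ from the outcome. This gives an anonymous mechanism satisfying (A) and (B), with $n-k$ voters, $w+1$ candidates and $w-1$ seats.

For $k=n-w-1$, this would contradict Subcase 2.1. So every candidate loses in some tally in which it has $n-w-1$ votes. It is therefore omitted by a certificate of size at most $w+1$. Call such certificates *small*. Their omitted pairs cover $M$, so at least two committees have small certificates.

Let $c,c'$ be any small certificates for different committees $C,C'$. By (4),
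$$w+4\le n+1\le|c\vee c'|\le|C\cup C'|+(|c|-w)+(|c'|-w)\le w+4 .$$
Equality holds throughout. Thus $n=w+3$, the two omitted pairs are disjoint, and $|c|=|c'|=w+1$. It follows that the pairs omitted by small certificates partition $M$, so $w$ is even. It also follows that no certificate has size $w$.

A candidate with three votes must then always win, since its defeat would give a certificate of size at most $n-3=w$. The reduction with $k=3$ yields a mechanism with $w$ voters, $w+1$ candidates and $w-1$ seats. By Case 1 there is a Steiner system $S(1,2,w+1)$, that is, a partition of $w+1$ elements into pairs. So $w$ is odd, a contradiction. ∎
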